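\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\F{\mathcal{F}}
\newcommand\Fy{\mathcal{F}^Y}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cS{\mathcal{S}}
\newcommand\cL{\mathcal{L}}
\newcommand\cU{\mathcal{U}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\half{\tfrac12}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Call}{Call}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[American puts under hidden volatility]{The High-Frequency Limit of American Put Exercise under Hidden Volatility}
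\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The holder of an American put observes the stock price but not the factors that drive its volatility. We ask whether her loss disappears as the observations become continuous. We consider models with analytic coefficients, nondegenerate factor noise, a known initial state and a positive interest rate. If the loss disappears for a single put that is not exercised at once, then the \emph{drift} of the spot variance must be adapted to the price filtration. We also determine exactly when prices reveal the factors. For one-factor models these results give a necessary and sufficient condition on the coefficients for the loss to vanish. The condition fails in the Stein--Stein model with nonzero mean level. For that model we find the exact filter and, in the uncorrelated case, the sharp size of the loss in a low-interest, deep in-the-money limit.
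\end{abstract}

\keywords{optimal stopping, partial information, stochastic volatility, noise-free filtering, Stein--Stein model}
\maketitle

\section{Introduction}

Let $U$ and $W$ be independent Wiener processes of dimensions $1$ and $d$, with filtration $(\F_t)$. Under a given pricing measure $\PP$, a log-price $Y$ and a vector $X$ of $d$ volatility factors evolve as
\begin{align}\label{eq:model}
\left\{\begin{aligned}
dY_t&=\bigl(r-\half\sigma^2(X_t)\bigr)\,dt+\sigma(X_t)\,dU_t, & Y_0&=y_0,\\
dX_t&=b(X_t)\,dt+\beta(X_t)\,dU_t+\gamma(X_t)\,dW_t, & X_0&=x_0.
\end{aligned}\right.
\end{align}
Write $(\Fy_t)$ for the completed filtration of $Y$ and $g(y)=(K-\e^y)_+$ for the put payoff. We study the \emph{handicap}
\begin{align}\label{eq:H}
H=\sup_{\tau\le T,\ \F\text{-stopping time}}\E[\e^{-r\tau}g(Y_\tau)]\;-\sup_{\tau\le T,\ \Fy\text{-stopping time}}\E[\e^{-r\tau}g(Y_\tau)] .
\end{align}
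Consider two holders who may exercise at the multiples of $\Delta t$. One of them sees $(X,Y)$, and the other sees only the sampled prices. Then $H$ is the limit of the difference between their values as $\Delta t\to0$ (Lemma \ref{lem:limit}).

For fixed $\Delta t$ this partially observed problem has been solved numerically by quantization \cite{PRS} and by particle methods \cite{Ludkovski,RB}. Ludkovski \cite[Section 6.1]{Ludkovski} works with the Stein--Stein model \cite{SS}, in which $\sigma(x)=x$ and $X$ is an Ornstein--Uhlenbeck process. He finds differences of $0.019$, $0.013$ and $0.011$ for $\Delta t=0.2$, $0.1$ and $0.05$, and remarks that the handicap vanishes as $\Delta t$ decreases. This is a natural expectation, since the quadratic variation of $Y$ gives $\sigma^2(X_t)$ exactly. We ask for which models it is true. It turns out to be false for the Stein--Stein model itself.

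Two lines of earlier work bear on the question. In option pricing, Hobson and Neuberger \cite{HN} showed in a model-free setting that information beyond the price history can add to the value of an American claim. The fully observed put under stochastic volatility is studied in \cite{AJO,LT}, and the cost of exercising it according to a wrong model in \cite{RFS}. In filtering, quadratic variations are treated as additional exact observations in \cite{JL,CKX}. Closest to our Section \ref{sec:reveal} is the work of Crisan and Clark \cite{CC} on recovering a diffusion from exact observation of a function $h(X_t)$. When the initial point is unknown they obtain a necessary and sufficient condition, which for analytic $h$ is the absence of any nontrivial affine isometry preserving $h$. When it is known they give a sufficient condition. We know of no earlier result that decides when \eqref{eq:H} is zero, beyond the obvious case in which prices reveal a Markov state.

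We assume throughout that the coefficients are analytic, $\gamma$ is invertible, $\sigma^2$ is not constant, $X$ does not explode, $r>0$, and immediate exercise is not optimal. Our first result, Theorem \ref{thm:drift}, holds for any number of factors:
\begin{center}
\emph{if $H=0$ for one put, then the drift of $\sigma^2(X_t)$ is $\Fy$-adapted on $[0,T]$.}
\end{center}
High-frequency data measure diffusion coefficients, whereas the holder needs to know a drift.

Second, we determine when prices reveal the factors (Theorem \ref{thm:reveal}). This happens if and only if the iterated quadratic covariations of $Y$ have full rank and the diffusion coefficients have no \emph{active symmetry}. An active symmetry is a local reflection, or a nontrivial symmetry that fixes $x_0$. All other symmetries are harmless. For $d=1$ the two theorems settle the question completely (Corollary \ref{cor:one}): $H>0$ if and only if some reflection preserves the diffusion coefficients but not the drift. For $d\ge2$ we obtain a necessary condition and a sufficient condition for $H=0$, and we do not prove that they coincide.

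Third, we study the Stein--Stein model, where the hidden quantity is the sign of $X_t$. We give its conditional law in closed form (Proposition \ref{prop:filter}). For zero correlation we compute the exact asymptotics of $H$ in a regime where $r\to0$ and the put is deep in the money (Theorem \ref{thm:size}). In that regime $H$ is of order $r/\sqrt{\log(1/r)}$, while the whole early exercise premium is at most $rKT$.

\begin{rem}
Comparing stochastic volatility models on the clock of integrated variance is an idea of Hobson \cite{Hobson} and of Assing, Jacka and Ocejo \cite{AJO}, who use a pathwise ordering of scalar volatilities. No such ordering exists in our setting. We use one that holds near maturity outside an event of very small probability, and convert it into a displacement of the exercise boundary. Lemma \ref{lem:nondeg} is a probabilistic form of Caffarelli's nondegeneracy estimate \cite{Caffarelli}. The tail expansion in Lemma \ref{lem:tail} is known for fixed parameters \cite{GS,GVZ}. We prove it because we need it uniformly.
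\end{rem}

Section \ref{sec:setup} collects the facts we need about observable functions and the Snell envelope. Section \ref{sec:drift} proves Theorem \ref{thm:drift}, and Section \ref{sec:reveal} describes what prices reveal. Section \ref{sec:examples} gives examples, Section \ref{sec:SS} treats the Stein--Stein model, and Section \ref{sec:conclusion} concludes.

\section{The Two Stopping Problems}\label{sec:setup}

\subsection{Notation and Assumptions}
\begin{itemize}
\item $Z=(X,Y)$ is the state, $\cL$ is the generator of $X$, and $a=\beta\beta^\top+\gamma\gamma^\top$.
\item $\nu=\sigma^2$ is the spot variance and $\mu=\cL\nu$ is its drift.
\item $\Gamma(f,h)=\nabla f\cdot a\nabla h$ and $\Lambda f=\sigma\beta\cdot\nabla f$. Thus $d\langle f(X),h(X)\rangle=\Gamma(f,h)(X)\,dt$ and $d\langle f(X),Y\rangle=\Lambda f(X)\,dt$.
\item $V(t,x,y)$ is the value at time $t$ of the fully observed American put.
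\item $c$ and $C$ are positive constants that may change from line to line. A quantity is $O(\theta^\infty)$ if it is $O(\theta^p)$ for every $p$ as $\theta\to0$.
\end{itemize}

\begin{assume}\label{as:1}
The functions $b,\beta,\gamma,\sigma$ are real analytic on a connected open set $E\subset\R^d$. The matrix $\gamma$ is invertible everywhere, and $\nu$ is not constant. From every starting point, $X$ remains in $E$ for all time. The constants $r,K,T$ are positive and $(x_0,y_0)$ is deterministic.
\end{assume}

\begin{assume}\label{as:2}
$V(0,x_0,y_0)>g(y_0)$.
\end{assume}

We allow $\sigma$ to have zeros. If $\nu$ is constant or Assumption \ref{as:2} fails, then trivially $H=0$. Assumption \ref{as:2} holds whenever $\e^{y_0}\ge K$. We use freely the support theorem, the fact that $X_t$ has a density for $t>0$, and Girsanov's theorem localized at the exit times of $X$ from compact sets.

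\subsection{Observable Functions}
Let $\cA$ be the smallest algebra of functions on $E$ that contains $1$ and $\nu$ and is closed under $\Gamma$ and $\Lambda$. It is countably generated. By differentiating quadratic covariations from the left, we see that $f(X)$ is $\Fy$-adapted for each $f\in\cA$. Write $x\sim x'$ if $f(x)=f(x')$ for all $f\in\cA$.

The \emph{rank} $n\in\{1,\dots,d\}$ of the model is the largest dimension of $\operatorname{span}\{\nabla f(x):f\in\cA\}$. A point $x$ is \emph{regular} if this dimension is attained at $x$, $\nu(x)>0$ and $\nabla\nu(x)\neq0$. Linear independence of gradients is detected by the determinants $\det\Gamma(f_i,f_j)$, which belong to $\cA$. Hence the regular points form an open union of equivalence classes. By analyticity this set has full Lebesgue measure.

At a regular point choose $\xi=(f_1,\dots,f_n)\in\cA^n$ with independent gradients and $f_1=\nu$. Complete it to analytic coordinates $(\xi,\zeta)$, with $\zeta=0$ at the point. When $n=d$ there is no $\zeta$. A \emph{chart} is a small neighborhood $O$ that these coordinates identify with a product of balls $O_\xi\times O_\zeta$.

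\begin{lemma}\label{lem:chart}
Let $x^+\sim x^-$ be regular. Then the same $\xi$ can be used at both points, and each $f\in\cA$ is the same function of $\xi$ near $x^+$ as near $x^-$.
\end{lemma}
\begin{proof}
The matrix $G=\Gamma(\xi,\xi)$ has entries in $\cA$, so it is invertible at $x^-$ if it is invertible at $x^+$. Since $n$ is the largest rank, $f=F^\pm(\xi)$ near $x^\pm$, with $F^\pm$ analytic. We have $\nabla F^\pm(\xi)=G^{-1}\Gamma(\xi,f)$. By induction, each partial derivative of $F^\pm$, evaluated at $\xi$, is an element of $\cA$ divided by a power of $\det G$. The expression is the same for both signs. Hence $F^+$ and $F^-$ have the same Taylor series at $\xi(x^+)=\xi(x^-)$.
\end{proof}

Put $N=(Y,\xi(X))$. While $X$ is in a chart, the diffusion matrix of $N$ is a positive definite function $\Sigma(\xi)$. By Lemma \ref{lem:chart}, this function is the same for charts at equivalent points. The drift of $N$ may depend on $\zeta$ and on the chart.

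We extend the dynamics from a chart to all values of $(\xi,\zeta)$ by composing the coefficients with smooth cutoffs of $\xi$ and of $\zeta$ that are the identity on $O_\xi$ and $O_\zeta$. This \emph{extended model} is uniformly elliptic, its coefficients are bounded together with all their derivatives, and $\Sigma$ still depends only on $\xi$. Let $Q_{y,\xi}$ be the law of the driftless diffusion with matrix $\Sigma$ started at $(y,\xi)$. The next lemma says that no path of $N$ excludes any position of $\zeta$.

\begin{lemma}\label{lem:steer}
Let $O$ be a chart, $O'_\zeta\subset O_\zeta$ a ball, $0<t'<t$, and $x\in O$. Let $\cU$ be a Borel set of paths on $[0,t]$ along which $\xi$ stays in $O_\xi$. If $Q_{y,\xi(x)}(\cU)>0$, then
$$\PP_{x,y}\bigl(N\in\cU,\ X\in O\text{ on }[0,t],\ \zeta(X)\in O'_\zeta\text{ on }[t',t]\bigr)>0 .$$
\end{lemma}
\begin{proof}
In the extended model, replace the drift of $N$ by $0$ and that of $\zeta$ by $-h(\zeta-\zeta^*)$, where $\zeta^*$ is the center of $O'_\zeta$. For every $h$, the law of $N$ is then $Q_{y,\xi(x)}$. As $h\to\infty$, the difference between $\zeta_s$ and $\zeta^*+\e^{-hs}(\zeta_0-\zeta^*)$ tends to zero in probability, uniformly on $[0,t]$. So the event has positive probability for large $h$. On paths that stay in $O$, the modified law is equivalent to $\PP_{x,y}$ by Girsanov's theorem.
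\end{proof}

\subsection{Snell Envelope}
We recall some standard facts; see \cite{PS}. The function $V$ is bounded and continuous, is nonincreasing in $y$, and is positive for $t<T$. Set
$$u(t,x,y)=V(t,x,y)-K+\e^y\ge0 .$$
Since $\e^{Y_t-rt}$ is a supermartingale, $u$ is nondecreasing in $y$. For $t<T$ the stopping and continuation regions are therefore
$$\cS=\{u=0\}=\{y\le y^*(t,x)\},\qquad \cC=\{u>0\}=\{y>y^*(t,x)\},$$
for some function $y^*$ with values in $[-\infty,\log K)$. We shall need no regularity of $y^*$. The first entry time $\tau^*$ into $\cS$, capped at $T$, is optimal.

The process $\e^{-rt}V(t,Z_t)$ is a martingale minus an increasing process $D$ with $D_0=0$. Since $V=K-\e^y$ on the open set $\inte\cS$, It\^o's formula gives $dD_t=rK\e^{-rt}\,dt$ while $(t,Z_t)\in\inte\cS$. The loss from using a stopping time $\tau$ is
\begin{align}\label{eq:loss}
V(0,x_0,y_0)-\E[\e^{-r\tau}g(Y_\tau)]=\E\bigl[\e^{-r\tau}(V-g)(\tau,Z_\tau)+D_\tau\bigr].
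\end{align}

The first lemma is of a standard type; compare \cite{CT}.

\begin{lemma}\label{lem:limit}
Allow exercise only at the multiples of $\Delta t=T/m$. As $m\to\infty$, the value with full information minus the value with observations $(Y_{i\Delta t})_i$ tends to $H$.
\end{lemma}
\begin{proof}
The reward is bounded and continuous in time. Rounding up shows that the first value converges. It also shows that $\Fy$-stopping times with finitely many values $t_1<\dots<t_j=T$ suffice in \eqref{eq:H}. Let $\tau$ be one of these. Bounded continuous path functionals are dense in $L^1$. Hence $\{\tau\le t_i\}$ is approximated in probability, as $m\to\infty$, by events determined by the samples up to $t_i$. Stop at the first grid point at or after $t_i$, for the first $i$ whose approximating event occurs. The expected reward converges to that of $\tau$. Conversely, every rule based on the samples is an $\Fy$-stopping time.
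\end{proof}

\begin{lemma}\label{lem:separate}
If $H=0$, then for each $t\in(0,T)$ there is $G\in\Fy_t$ such that, up to null sets,
$$\{\tau^*>t\}\subset G\subset\{(t,Z_t)\notin\inte\cS\}.$$
\end{lemma}
\begin{proof}
Take $\Fy$-stopping times $\tau_j$ with summable losses. By \eqref{eq:loss}, both $(V-g)(\tau_j,Z_{\tau_j})$ and $D_{\tau_j}$ tend to zero almost surely. On $\{\tau^*>t\}$ the process $(V-g)(s,Z_s)$ has a positive minimum over $[0,t]$, so $\tau_j>t$ eventually. On $\{(t,Z_t)\in\inte\cS\}$ we have $D_t>0$, so $\tau_j\le t$ eventually. Take $G=\liminf_j\{\tau_j>t\}$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $(t,z)\in\cC$, $t<\bar t\le T$ and $R\le1$. Suppose that the $x$-projection of the closed ball $\bar B(z,R)$ lies in a compact set $E_0\subset E$. Then there is a point $(t',z')\in[t,\bar t\,]\times\bar B(z,R)$, with $t'=\bar t$ or $|z'-z|=R$, such that
$$u(t',z')>c\,r\,\bigl(|z'-z|^2+t'-t\bigr).$$
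For a given model, $c$ depends only on $E_0$, $K$, $T$ and an upper bound for $r$.
\end{lemma}
\begin{proof}
Start at $(t,z)$. Let $\tau$ be the minimum of $\tau^*$, $\bar t$ and the exit time from the open ball. Up to $\tau$, the discounted value and the discounted stock price are bounded martingales. Therefore
$$0<u(t,z)=\E\bigl[\e^{-r(\tau-t)}u(\tau,Z_\tau)-K(1-\e^{-r(\tau-t)})\bigr].$$
It\^o's formula gives $\E|Z_\tau-z|^2\le C\,\E[\tau-t]$. Hence $u(\tau,Z_\tau)>cr(|Z_\tau-z|^2+\tau-t)$ with positive probability. Such a point $(\tau,Z_\tau)$ is not in $\cS$, so $\tau=\bar t$ or $|Z_\tau-z|=R$.
\end{proof}

\section{The Drift of the Variance}\label{sec:drift}

In the next two lemmas, $x^+\sim x^-$ are regular points with $\mu(x^+)>\mu(x^-)$. We take charts $O^\pm$ at these points with the same balls $O_\xi$ and $O_\zeta$. Since $\nu(x^+)=\nu(x^-)$, we can take them so small that
\begin{align}\label{eq:order}
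\inf_{O^+}\mu/\nu>\sup_{O^-}\mu/\nu .
\end{align}
For $x\in O^-$, let $\hat x\in O^+$ be the point with the same coordinates. Fix a closed Euclidean ball $O_1\subset O^-$ centered at $x^-$.

The first lemma shows that, near maturity, the larger drift raises $u$ at least as much as a small rise in the stock price does.

\begin{lemma}\label{lem:compare}
Uniformly for $T-t\in[\theta/2,\theta]$, $x\in O_1$ and $y\le\log K-\theta^{2/3}$,
$$u(t,\hat x,y-\theta^5)\ge u(t,x,y)-O(\theta^\infty).$$
\end{lemma}
\begin{proof}
Call an event negligible if its probability is $O(\theta^\infty)$. Leaving the chart before maturity is negligible, and the payoff is bounded. We may therefore replace the two problems by their extended models, which we label $+$ and $-$.

\emph{Change of clock.} Run each model on the clock $w=\int\nu\,ds$. The discounted stock price becomes a geometric Brownian motion. The elapsed calendar time is $s^\pm(w)=\int_0^w dw'/\nu^\pm_{w'}$, and maturity occurs at some $w\le C\theta$. On this clock the diffusion matrix of $N$ is $\Sigma/\nu$ in both models. Using its Cholesky factor, we drive both copies of $N$ by one Wiener process $B=(B^0,\dots,B^n)$, and use additional independent noise for $\zeta^\pm$. The discounted stock prices are then
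$$M_w=\exp(y+B^0_w-w/2)\quad\text{in model }-,\qquad \e^{-\theta^5}M_w\quad\text{in model }+ .$$
The coordinates $\xi^\pm$ solve
$$d\xi^\pm_w=m^\pm_w\,dw+S(\xi^\pm_w)\,dB_w,\qquad \xi_0^+=\xi_0^-,$$
with bounded drifts $m^\pm$ and a common Lipschitz matrix $S$. Inside the charts, the first component of $\xi^\pm$ is $\nu^\pm$ and the first component of $m^\pm$ is $\mu/\nu$.

Let $R_w$ be the martingale part of $\xi^+_w-\xi^-_w$. The Burkholder and Gronwall inequalities give, for $w\le1$ and every $p\ge2$,
$$\Bigl\|\sup_{w'\le w}|\xi^+_{w'}-\xi^-_{w'}|\Bigr\|_p\le C_pw,\qquad \Bigl\|\sup_{w'\le w}|R_{w'}|\Bigr\|_p\le C_pw^{3/2}.$$
Summing over dyadic intervals, we get $\|\sup_{w\le C\theta}|R_w|/w\|_p\le C_p\sqrt\theta$. By \eqref{eq:order} it follows that, outside a negligible event,
\begin{align}\label{eq:clock}
\nu^+_w-\nu^-_w\ge cw\quad\text{and hence}\quad s^-(w)-s^+(w)\ge cw^2\qquad\text{for all }w\le C\theta .
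\end{align}

\emph{Transfer of the exercise rule.} Let $w^*$ be the optimal time in model $-$, read on the new clock, and put $k^\pm=K\e^{-rs^\pm(w^*)}$. In model $+$, stop at $w^*$ or at maturity, whichever comes first. Model $+$ is Markov in the joint filtration, so this rule earns at most its value. When \eqref{eq:clock} holds, the rule stops at $w^*$. Since $(k-M)_++M=\max(k,M)$ and $M$ is a square-integrable martingale,
\begin{align}\label{eq:gain}
u(t,\hat x,y-\theta^5)-u(t,x,y)\ge\E\bigl[\max(k^+,\e^{-\theta^5}M_{w^*})-\max(k^-,M_{w^*})\bigr]-O(\theta^\infty).
\end{align}

Let $I=\{M_{w^*}\le k^-\}$. Let $J$ be the event that the undiscounted stock price of model $-$ reaches $K$ by time $w^*$, so that $I^c\subset J$. Outside a negligible event, the following three statements hold.
\begin{itemize}
\item On $I$, the integrand in \eqref{eq:gain} is at least $k^+-k^-\ge c(w^*)^2$.
\item On $I^c$, it is at least $-\theta^5M_{w^*}\ge-2K\theta^5$.
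\item On $J$ we have $w^*\ge\theta^2$, because the log-price has moved by at least $\theta^{2/3}$.
\end{itemize}
Once the stock price has reached $K$, it finishes at or below $K$ with conditional probability at least $1/3$ if $\theta$ is small. Indeed, the remaining log-return, divided by the square root of the remaining time, is uniformly close to a nondegenerate centered Gaussian. If the stock price finishes at or below $K$, then $I$ occurs, because optimal early exercise takes place only in the money. So $\PP(I\cap J)\ge\PP(J)/3$. The right side of \eqref{eq:gain} is therefore at least $(c\theta^4-2K\theta^5)\PP(J)-O(\theta^\infty)$.
\end{proof}

\begin{lemma}\label{lem:disagree}
For each $s<T$ there are $t\in(s,T)$, $x\in O^-$ and $y\in\R$ such that
$$(t,x,y)\in\inte\cS\qquad\text{and}\qquad(t,\hat x,y)\in\cC .$$
\end{lemma}
\begin{proof}
Let $\theta$ be small and $\Pi=[T-\theta,T-\theta/2]\times O_1$. We first show that
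\begin{align}\label{eq:where}
\log K-1\le y^*\le\log K-c\sqrt\theta\qquad\text{on }\Pi .
\end{align}
For $y\le\log K$, the value $V$ is at least that of the at-the-money European put, which is at least $c\sqrt\theta$. This gives the upper bound. Suppose that the lower bound fails at $(t,x)$. Apply Lemma \ref{lem:nondeg} at $(t,x,\log K-1)$, with $\bar t=T$ and a small fixed $R$. On this cylinder $u$ vanishes at time $T$, and by continuity it tends to zero uniformly as $\theta\to0$. This contradicts the lemma.

Next we find a point near which $y^*$ cannot drop quickly. Put $R=\theta^6$ and
$$P(t,x)=C_0\bigl(|x-x^-|^2+|T-t-3\theta/4|/\theta\bigr).$$
Choose $C_0$, independently of $\theta$, so that $\{P\le2\}$ lies in the concentric copy of $\Pi$ of half the size. Let $(t_1,x_1)\in\Pi$ come within $R$ of the infimum of $y^*+P$ over $\Pi$, and put $y_1=y^*(t_1,x_1)$. By \eqref{eq:where}, $P(t_1,x_1)\le2$. Near-minimality then gives
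\begin{align}\label{eq:floor}
y^*(t,x)\ge y_1-CR\qquad\text{for }|t-t_1|\le2R^2,\ |x-x_1|\le2R .
\end{align}

Apply Lemma \ref{lem:nondeg} at $(t_1,x_1,y_1+R)\in\cC$, with radius $R$ and $\bar t=t_1+R^2$. It yields a point $(t,x,y')$ with
$$|t-t_1|\le R^2,\qquad|x-x_1|\le R,\qquad y'\le y_1+2R,\qquad u(t,x,y')\ge c\theta^{12}.$$
Let $y=y'-\theta^5$. Since $\theta^5/R\to\infty$, \eqref{eq:floor} shows that $(t,x,y)\in\inte\cS$. By \eqref{eq:where}, Lemma \ref{lem:compare} applies at $(t,x,y')$. It gives $u(t,\hat x,y)\ge c\theta^{12}-O(\theta^\infty)>0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:drift}
Under Assumptions \ref{as:1} and \ref{as:2}, if $H=0$ then $\mu(X_s)$ is $\Fy_s$-measurable for every $s\le T$.
\end{thm}
\begin{proof}
By continuity it suffices to treat $s\in(0,T)$. Let $F=\{\tau^*>s,\ Y_s>\log K\}$.

\emph{Step 1: on $F$, $\mu(X_s)$ is a function of the price history.} Let $\pi(dx)=\PP(X_s\in dx,\,F\mid\Fy_s)$. Almost surely, $\pi$ is carried by the regular points of a single equivalence class. Suppose that, with positive probability, it is not carried by a level set of $\mu$. Then the support of $\E[\pi\otimes\pi]$ contains a pair of regular points $x^+\sim x^-$ with $\mu(x^+)>\mu(x^-)$. Take charts as in \eqref{eq:order}. The event
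$$\Omega_0=\{\pi(O^+)>0,\ \pi(O^-)>0\}\in\Fy_s$$
has positive probability.

Take $t>s$ and $y$ from Lemma \ref{lem:disagree}. There are $\eps\in(0,t-s)$ and balls $O'_\xi\subset O_\xi$, $O'_\zeta\subset O_\zeta$ such that the box
$$[t-\eps,t]\times O'_\xi\times O'_\zeta\times(y-\eps,y+\eps)$$
lies in $\cC$ when read in the chart $O^+$, and in $\inte\cS$ when read in $O^-$. Let $\cU$ be the open set of paths of $N$ on $[s,t]$ such that
\begin{itemize}
\item $\xi\in O_\xi$ and $Y>\log K$ on $[s,t-\eps]$;
\item $\xi\in O'_\xi$ and $Y>y-\eps$ on $[t-\eps,t]$, and $Y_t<y+\eps$.
\end{itemize}
Suppose that $F$ occurs, $N\in\cU$, $X$ stays in one of the charts on $[s,t]$, and $\zeta\in O'_\zeta$ on $[t-\eps,t]$. If the chart is $O^+$, then $\tau^*>t$. If it is $O^-$, then $(t,Z_t)\in\inte\cS$.

Let $G$ be the event of Lemma \ref{lem:separate}, regarded as a Borel set of price paths. For a price history $\omega$ on $[0,s]$, let $G_\omega$ be the set of paths of $N$ on $[s,t]$ whose $Y$-component extends $\omega$ to an element of $G$. The history determines $N_s$, and $Q_{N_s}(\cU)>0$ on $\Omega_0$. The law $Q_{N_s}$ is the same for both charts. Hence one of the following holds on a subset of $\Omega_0$ of positive probability.
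\begin{itemize}
\item $Q_{N_s}(\cU\cap G_\omega)>0$. The Markov property at $s$ and Lemma \ref{lem:steer} in $O^-$ then give $\PP(G,\ (t,Z_t)\in\inte\cS)>0$.
\item $Q_{N_s}(\cU\setminus G_\omega)>0$. The same argument in $O^+$ gives $\PP(G^c,\ \tau^*>t)>0$.
\end{itemize}
Both conclusions contradict Lemma \ref{lem:separate}. So $\mu(X_s)=\Psi(Y)$ almost surely on $F$, for some Borel functional $\Psi$ of the path on $[0,s]$.

\emph{Step 2: removal of $F$.} For $h>0$ let $Y^h=Y+h\langle Y\rangle$, which is $\Fy$-adapted. Adding the drifts $h\sigma$ to $U$ and $-h\sigma\gamma^{-1}\beta$ to $W$ raises the drift of $Y$ by $h\nu$ and leaves that of $X$ unchanged. Hence the law of $(X,Y^h)$ is absolutely continuous with respect to that of $(X,Y)$. Let $F^h$ be the event $F$ evaluated on the path $(X,Y^h)$. Then $\mu(X_s)=\Psi(Y^h)$ almost surely on $F^h$.

By Assumption \ref{as:2}, the path $(X,Y)$ stays in $\cC$ up to some random time $\delta\in(0,s)$. So does $(X,Y^h)$, since $Y^h\ge Y$. Also $\langle Y\rangle_\delta>0$, so $Y^h>\log K$ on $[\delta,s]$ for all large $h$. Thus $\PP(F^h)\to1$, and $\mu(X_s)$ is a limit in probability of $\Fy_s$-measurable variables.
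\end{proof}

\section{What Prices Reveal}\label{sec:reveal}

To apply Theorem \ref{thm:drift} we must know which functions of $X$ are observable. A \emph{local symmetry} is an analytic diffeomorphism $\psi$ between connected open subsets of $E$ that preserves the function $\nu$, the tensor $a$ and the vector field $\sigma\beta$. It preserves every function in $\cA$, but it need not preserve $\cL$. It is an isometry for the Riemannian metric $a^{-1}$. In this section, balls are geodesic balls for that metric.

A local symmetry defined near $m$ is a \emph{mirror} if $\psi(m)=m$ and $d\psi(m)$ is a reflection in a hyperplane. It is \emph{active} if it is a mirror, or if it fixes $x_0$ and is not the identity.

We use two classical facts; see \cite[Chapter VI]{KN}. First, the germ at $x$ of an analytic isometry extends, as $\exp_{\psi(x)}\circ\, d\psi(x)\circ\exp_x^{-1}$, to any ball whose radius is below the injectivity radii at $x$ and $\psi(x)$. By analyticity, the extension preserves each analytic object that the germ preserves. Second, near a fixed point $m$, the fixed set of an isometry is the image under $\exp_m$ of the fixed space of $d\psi(m)$.

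\begin{lemma}\label{lem:finite}
Suppose $n=d$, and let $x,x'\in E$. There are $\delta>0$ and finitely many local symmetries on $B(x,\delta)$ with the following property. Every germ of a local symmetry that carries a point of $B(x,\delta)$ into $B(x',\delta)$ is a germ of one of them.
\end{lemma}
\begin{proof}
For small $\delta$, each such germ extends to $B(x,\delta)$, with image in the compact set $\bar B(x',3\delta)$. Suppose that there are infinitely many distinct extensions $\psi_j$. Fix a regular point $z\in B(x,\delta)$, with coordinates $\xi\in\cA^d$. Along a subsequence, $\psi_j(z)\to z'$, and $z'\sim z$. Hence $\xi$ is injective on some ball $B(z',2\delta')$. For small $\delta'$ and large $j$, the isometry $\psi_j$ maps $B(z,\delta')$ into that ball, and $\xi\circ\psi_j=\xi$. These $\psi_j$ therefore agree near $z$, and hence everywhere. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:reveal}
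Let Assumption \ref{as:1} hold, and let $\phi$ be an analytic function on $E$.
\begin{enumerate}
\item[(a)] Suppose that $\phi(X_t)$ is $\Fy_t$-measurable for some $t>0$. Then $\nabla\phi\in\operatorname{span}\{\nabla f:f\in\cA\}$ at every regular point, and every active symmetry preserves $\phi$.
\item[(b)] If $n=d$ and every active symmetry preserves $\phi$, then $\phi(X)$ is $\Fy$-adapted.
\item[(c)] If $n=d$ and every active symmetry preserves $\cL$, then $H=0$.
\end{enumerate}
In particular, $X$ is $\Fy$-adapted if and only if $n=d$ and there is no active symmetry.
\end{thm}
\begin{proof}
(a) Write $\phi(X_t)=\Psi(Y)$. Suppose that the first conclusion fails. Then in some chart $O$ the function $\phi$ has disjoint ranges on two sets $O'_\xi\times O'_\zeta$ and $O'_\xi\times O''_\zeta$. Condition on $\F_{t/2}$, on the event $\{X_{t/2}\in O\}$. Consider the paths of $N$ along which $\xi$ stays in $O_\xi$ and ends in $O'_\xi$. Split them according to whether $\Psi$ lies in the first range. One of the two parts has positive $Q$-measure. By Lemma \ref{lem:steer}, this part occurs with positive probability together with either choice of $\zeta$-ball. This is a contradiction.

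Now let $\psi$ be active, with fixed point $m$, and let $B$ be a small ball about $m$. Then $\psi(B)=B$. Let $\tau$ be the first time at which $X$ is a fixed point of $\psi$ in the concentric closed ball of half the radius. We have $\PP(\tau<t)>0$, because either $m=x_0$ or the fixed set is a hypersurface that separates the ball.

Condition on $\F_\tau$, and kill both $(X,Y)$ and $(\psi(X),Y)$ when $X$ leaves $B$. These two processes start at the same point. They have the same diffusion matrix and the same drift in $Y$, and their drifts in $X$ differ by a bounded function. Since $\gamma$ is invertible, their laws are equivalent. It follows that $\phi(\psi(X_t))=\Psi(Y)=\phi(X_t)$ almost surely on the event that $\tau<t$ and $X$ stays in $B$ on $[\tau,t]$. This event has positive probability and $X_t$ has a density. By analyticity, $\phi\circ\psi=\phi$.

(b), (c) Call a local symmetry \emph{good} if it preserves $\phi$ in case (b), or $\cL$ in case (c). Compositions and inverses of good symmetries are good.

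Consider the points fixed by some local symmetry whose differential there is neither the identity nor a reflection. By Lemma \ref{lem:finite}, they lie in a countable union of submanifolds of codimension at least two. An elliptic diffusion with smooth coefficients almost surely avoids such a submanifold at all positive times \cite{Rama}. So almost surely, for every $s\ge0$, each germ of a local symmetry that fixes $X_s$ is either the identity or active. In both cases it is good.

Fix $t$. Let $X'$ be a copy of $(X_s)_{s\le t}$ that is conditionally independent of it given $\Fy_t$, with the same conditional law. Almost surely, $X_s\sim X'_s$ for all $s\le t$, and $X_s$ is regular for all rational $s>0$. At such rational times, Lemma \ref{lem:chart} shows that $\xi^{-1}\circ\xi$ is a local symmetry carrying $X_s$ to $X'_s$. Let
$$J=\{s\le t:\text{ some good local symmetry carries }X_s\text{ to }X_s'\}.$$
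We claim that $J$ is open and closed in $[0,t]$. Fix $s_0$, and take the finite family of Lemma \ref{lem:finite} for the pair $(X_{s_0},X'_{s_0})$. For $s$ near $s_0$, some member of the family carries $X_s$ to $X'_s$. This holds for rational $s$, and then for all $s$ by continuity. After shrinking the time interval, we may discard the members that do not carry $X_{s_0}$ to $X'_{s_0}$. Any two remaining members differ by a symmetry that fixes $X_{s_0}$. So either all of them are good or none is, which proves the claim. Since $0\in J$, we get $t\in J$.

In case (b) this gives $\phi(X_t)=\phi(X'_t)$ almost surely, so $\phi(X_t)$ is $\Fy_t$-measurable.

In case (c) we check that $V(t,x,y)=V(t,x',y)$ whenever a good symmetry $\psi$ carries $x$ to $x'$. Run $Z$ from $(x,y)$, and continue $\psi$ along the path of $X$ by successive extensions to balls. Let $\tilde X$ be the image of $X$. Then $(\tilde X,Y)$ solves the martingale problem for \eqref{eq:model} from $(x',y)$, in the filtration of $Z$. The radii of the balls are bounded below while $X$ and $\tilde X$ stay in a compact set. Neither process explodes, so the continuation never stops. Both values are thus obtained by stopping the same reward in the same filtration, and they are equal.

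Consequently $V(t,X_t,Y_t)=V(t,X'_t,Y_t)$ almost surely, so $V(t,Z_t)$ is $\Fy$-adapted. Hence $\tau^*$ is an $\Fy$-stopping time and $H=0$.

For the last assertion, apply (a) and (b) to the coordinate functions.
\end{proof}

Theorem \ref{thm:drift} and Theorem \ref{thm:reveal}(a), with $\phi=\mu$, give a test that involves only the coefficients.

\begin{cor}\label{cor:test}
Under Assumptions \ref{as:1} and \ref{as:2}, $H>0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\nabla\mu\notin\operatorname{span}\{\nabla f:f\in\cA\}$ at some regular point;
\item[(ii)] some active symmetry does not preserve $\mu$.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:one}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $d=1$, and choose the coordinate on $E$ so that $a\equiv1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $H=0$;
\item[(ii)] $\mu(X)$ is $\Fy$-adapted on $[0,T]$;
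\item[(iii)] whenever $\sigma^2$ is locally even and $\sigma\beta$ is locally odd about a point $m\in E$, the drift $b$ is also locally odd about $m$.
\end{enumerate}
\end{cor}
\begin{proof}
Here $n=d$, and the active symmetries are the maps $x\mapsto2m-x$ with $m$ as in (iii). Such a map preserves $\cL$ exactly when $b$ is odd about $m$. Moreover,
$$\mu(x)-\mu(2m-x)=\nu'(x)\bigl(b(x)+b(2m-x)\bigr),$$
and the zeros of $\nu'$ are isolated. Thus (i)$\Rightarrow$(ii) is Theorem \ref{thm:drift}, (ii)$\Rightarrow$(iii) follows from Theorem \ref{thm:reveal}(a), and (iii)$\Rightarrow$(i) follows from Theorem \ref{thm:reveal}(c).
\end{proof}

Condition (iii) does not involve $K$, $T$, $r$ or the initial state. So in a one-factor model, if the handicap vanishes for one put that satisfies Assumption \ref{as:2}, it vanishes for all puts.

\section{Examples}\label{sec:examples}

Assumption \ref{as:2} is in force in all the examples.

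\subsubsection*{Monotone volatility}
If $d=1$ and $\nu$ is strictly monotone, then $H=0$. This covers the exponential Ornstein--Uhlenbeck model, and the Heston model under the Feller condition.

\subsubsection*{The role of leverage}
Let $\sigma(x)=1+x^2$ and $dX=(1-X)\,dt+\rho\,dU+\sqrt{1-\rho^2}\,dW$, with $|\rho|<1$. The variance is even only about $0$, and the drift is not odd about $0$. The function $\sigma\beta=\rho(1+x^2)$ is odd only when $\rho=0$. Hence $H>0$ for $\rho=0$, and $H=0$ for every $\rho\ne0$. In particular, a positive handicap does not require the volatility to vanish anywhere.

\subsubsection*{Two time scales}
Let $\sigma(x)=\exp(x_1+x_2)$ and $b(x)=-(\kappa_1x_1,\kappa_2x_2)$, with constant $\beta$ and $\gamma$. Every element of $\cA$ is a function of $x_1+x_2$, while
$$\mu/\nu=\text{const}-2\kappa_1x_1-2\kappa_2x_2 .$$
By Corollary \ref{cor:test}(i), $H>0$ whenever $\kappa_1\ne\kappa_2$. If $\kappa_1=\kappa_2$, the observable pair $(\nu(X),Y)$ is Markov in the full filtration, and $H=0$.

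\subsubsection*{A harmless symmetry}
Let $E=\R^2$, $\beta=0$, $\gamma=I$ and $\nu=\e^{p}$, where $p(x)=x_1x_2+x_1^4$. The functions $p$ and $|\nabla p|^2$ are functionally independent, so $n=2$. Local symmetries are restrictions of affine isometries that preserve $p$. Comparing terms by degree shows that these are $x\mapsto\pm x$. No function in $\cA$ distinguishes $x$ from $-x$, but this symmetry is not a mirror. So for $x_0\neq0$, and for any drift allowed by Assumption \ref{as:1}, prices reveal $X$ and $H=0$.

\section{The Stein--Stein Model}\label{sec:SS}

We return to the model of \cite[Section 6]{Ludkovski}:
\begin{align}\label{eq:SS}
\left\{\begin{aligned}
dY_t&=(r-\half X_t^2)\,dt+X_t\,dU_t,\\
dX_t&=\kappa(\bar\sigma-X_t)\,dt+\rho\alpha\,dU_t+\sqrt{1-\rho^2}\,\alpha\,dW_t,
\end{aligned}\right.
\end{align}
with $\alpha>0$ and $|\rho|<1$. Here $\nu=x^2$ and $\sigma\beta=\rho\alpha x$, so $x\mapsto-x$ is a mirror for every $\rho$, and it is the only one. Corollary \ref{cor:one} gives the following.

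\begin{cor}
In the model \eqref{eq:SS}, with $r>0$ and under Assumption \ref{as:2}, $H>0$ if and only if $\kappa\bar\sigma\ne0$.
\end{cor}

The example in \cite{Ludkovski} has $\kappa=1$, $\bar\sigma=0.15$ and an initial stock price above the strike. The exact counterparts of the differences reported there therefore have a strictly positive limit. We do not claim that this limit is as large as the reported numbers.

\subsection{The Exact Filter}
Prices reveal $|X|$ and the Wiener process
$$\hat U_t=\int_0^t\sgn(X_s)\,dU_s=\int_0^t1_{\{X_s\neq0\}}|X_s|^{-1}\bigl(dY_s-(r-\half X_s^2)\,ds\bigr).$$
Until $X$ first vanishes, its sign is that of $x_0$. After that time, let $\lambda_t$ be the last zero of $X$ in $[0,t]$.

\begin{prop}\label{prop:filter}
For $t>0$, on the event that $X$ has a zero in $[0,t]$, we have $\E[\sgn X_t\mid\Fy_t]=\tanh\ell_t$, where
$$\ell_t=\frac{\kappa\bar\sigma}{\alpha^2(1-\rho^2)}\Bigl(|X_t|+\kappa\int_{\lambda_t}^t|X_s|\,ds-\rho\alpha\,(\hat U_t-\hat U_{\lambda_t})\Bigr).$$
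\end{prop}
\begin{proof}
Let $h=\kappa\bar\sigma/(\alpha\sqrt{1-\rho^2})$ and $\tilde W_s=W_s+hs$. Define a reference measure $\QQ$ on $\F_t$ by $d\PP/d\QQ=\exp(h\tilde W_t-h^2t/2)$. Under $\QQ$, the state follows \eqref{eq:SS} with $\bar\sigma=0$, driven by $(U,\tilde W)$.

By a flip at a zero of $X$ we mean the map that changes the sign of $X$, and of the increments of $U$ and $\tilde W$, after that time. It leaves $Y$ and $|X|$ unchanged. For fixed $q$, the flip at the first zero in $[q,t]$ preserves the $\QQ$-law, by the strong Markov property. This remains true for $q=2^{-j}\lfloor2^j\lambda_t\rfloor$, since this variable has finitely many values and is unchanged by flips. As $j\to\infty$ the flipped paths converge uniformly. Hence the flip at $\lambda_t$ also preserves the $\QQ$-law.

By \eqref{eq:SS}, $h(\tilde W_t-\tilde W_{\lambda_t})=\ell_t\sgn X_t$. So $d\PP/d\QQ$ is the product of $\exp(\ell_t\sgn X_t)$ and a factor that the flip at $\lambda_t$ leaves unchanged. By Bayes' formula, the conditional odds of $\{X_t>0\}$ against $\{X_t<0\}$ are $\e^{2\ell_t}$.
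\end{proof}

Thus the sign is never known with certainty after the first zero, and each return to zero erases what has been learned about it.

\subsection{The Size of the Handicap}
Now let $\rho=0$, $\kappa,\bar\sigma>0$ and $x_0\ge0$. For $\theta>0$, the inverse of the covariance operator of $X$ on $L^2[0,\theta]$ is $\alpha^{-2}(\kappa^2-\partial_s^2)$, with boundary conditions $e(0)=0$ and $e'(\theta)+\kappa e(\theta)=0$. The largest eigenvalue of the covariance is simple and equals
$$\lambda=\frac{\alpha^2}{\kappa^2+\omega^2},\qquad\text{where }\omega>0\text{ solves }\omega\theta=\pi-\arctan(\omega/\kappa).$$
Its normalized eigenfunction $e(s)$ is a positive multiple of $\sin\omega s$. Put
$$k=\sqrt{\tfrac14+\tfrac1\lambda},\qquad A=\int_0^\theta\e^{-\kappa s}e(s)\,ds,\qquad B=\bar\sigma\int_0^\theta(1-\e^{-\kappa s})e(s)\,ds .$$
These are smooth positive functions of $\theta$, and $k'<0$. Let $M_\theta=\exp(\int_0^\theta X\,dU-\half\int_0^\theta X^2ds)$, which is a martingale. Define
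$$\Call(\theta,x,y)=\E_x(\e^yM_\theta-1)_+,\qquad q(\theta,x)=\frac{|Ax+B|}{\lambda\sqrt k}.$$

\begin{lemma}\label{lem:tail}
As $L\to\infty$, uniformly for $\theta$ in a compact subset of $(0,\infty)$, $|x|\le2L^{1/8}$ and $|y+L|\le2L^{1/3}$,
$$\log\Call(\theta,x,y)=-(k+\half)L+q(\theta,x)\sqrt L+O(L^{1/3}).$$
\end{lemma}
\begin{proof}
Let $J=(\int_0^\theta X^2ds)^{1/2}$ and $m=|Ax+B|$. The Karhunen--Lo\`eve expansion gives $J^2=\sum_i(\sqrt{\lambda_i}\,G_i+m_i)^2$, with independent standard Gaussian $G_i$. Here $\lambda_1=\lambda$, $|m_1|=m$ and $\sum_im_i^2\le C(1+x^2)$.

Apply Markov's inequality to $\exp((1-\eps)J^2/2\lambda)$, with $\eps=m/j+1/j^2$. The first term of the sum contributes a factor at most $\eps^{-1/2}\exp(m^2/2\lambda\eps)$ to the expectation. By the spectral gap, the others contribute at most $\exp(C(1+x^2))$. Hence
$$\PP(J\ge j)\le(1+j)\exp\Bigl(-\frac{j^2}{2\lambda}+\frac{mj}\lambda+C(1+x^2)\Bigr),\qquad j>0 .$$
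When $\eps>1$ this bound is trivial. For $j$ of order $\sqrt L$, the inequality $\PP(J\ge j)\ge\PP(\sqrt\lambda\,G_1\ge j-m)$ gives the reverse bound, up to a factor $\exp O(x^2+\log L)$.

Given $X$, the variable $M_\theta$ is lognormal. Integrating the Black--Scholes vega, we obtain
$$\Call(\theta,x,y)=\frac1{\sqrt{2\pi}}\int_0^\infty\exp\bigl(-\half(|y|/j+j/2)^2\bigr)\,\PP(J\ge j)\,dj .$$
With $j_0=\sqrt{|y|/k}$, we have
$$\half(|y|/j+j/2)^2+\frac{j^2}{2\lambda}=(k+\half)|y|+\half k^2(j-j_0)^2(1+j_0/j)^2 .$$
Drop the factor $(1+j_0/j)^2$ for an upper bound, and restrict to $j\in[j_0,j_0+1]$ for a lower bound. This gives $\log\Call=-(k+\half)|y|+mj_0/\lambda+O(x^2+\log L)$, and the lemma follows.
\end{proof}

In the next theorem, the interest rate and the moneyness are scaled so that exercise takes place near a fixed time $t_0$.

\begin{thm}\label{thm:size}
Consider \eqref{eq:SS} with $\rho=0$, $\kappa,\bar\sigma>0$ and $x_0\ge0$. Fix $t_0\in(0,T)$, and evaluate $\lambda,k,k',A,B$ at $\theta_0=T-t_0$. Let $y_0=\log K-L$ and $r=\e^{-(k+1/2)L}$. Then, as $L\to\infty$,
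$$H\sim\frac{rK}{\sqrt L}\cdot\frac{2\,\E\bigl[\min\bigl(A\,(-X_{t_0})_+,\,B\bigr)\bigr]}{\lambda\sqrt k\,|k'|}.$$
\end{thm}
\begin{proof}
By scaling we may take $K=1$. The processes $X$ and $Y_t-y_0-rt$ do not depend on $L$. Since $u(t,x,y)=\sup_{\tau\le T-t}\E_x[\max(\e^{-r\tau},\e^yM_\tau)]-1$, we have
\begin{align}\label{eq:sandwich}
\Call(T-t,x,y)-rT\le u(t,x,y)\le\Call(T-t,x,y).
\end{align}
Put $v(x)=q(\theta_0,x)/|k'|$. Then $v(|x|)\ge v(x)$, and the constant in the theorem is $\E[v(|X_{t_0}|)-v(X_{t_0})]$.

Let $\Omega_L=\{\sup_t|X_t|\le L^{1/8},\ \sup_t|Y_t+L|\le L^{1/3}\}$. By moment bounds, its complement has probability $o(1/L)$. On $\Omega_L$, for $t\le T-\theta_0/2$, Lemma \ref{lem:tail} gives
\begin{align}\label{eq:ratio}
\log\frac{\Call(T-t,\pm X_t,Y_t)}r=\bigl(k(\theta_0)-k(T-t)\bigr)L+q(T-t,\pm X_t)\sqrt L+O(L^{1/3}).
\end{align}
Write $t=t_0+w/\sqrt L$. For large $L$, the right side of \eqref{eq:ratio} behaves as follows.
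\begin{itemize}
\item For $w\le-1$, it is at least $c\sqrt L$.
\item For $w$ in a bounded set, it equals $|k'|\sqrt L\,\bigl(v(\pm X_{t_0})-w+o(1)\bigr)$, almost surely and uniformly in $w$.
\item At $w=C(1+\sup_t|X_t|)$, it is at most $-\sqrt L$.
\end{itemize}

\emph{Upper bound.} Let $\hat\tau$ be the first time, capped at $T$, at which both $\Call(T-t,\pm X_t,Y_t)\le r/L$. This is an $\Fy$-stopping time. By \eqref{eq:loss} and \eqref{eq:sandwich}, the loss of $\hat\tau\wedge\tau^*$ is at most $r/L$. The discounted reward is $\e^{-rt}$ minus the supermartingale $\min(\e^{-rt},\e^{Y_t-rt})$. So waiting from $\hat\tau\wedge\tau^*$ until $\hat\tau$ costs at most $r\,\E(\hat\tau-\tau^*)_+$.

If $\tau^*<T$, then \eqref{eq:sandwich} gives $\Call(T-\tau^*,Z_{\tau^*})\le rT$. The three properties above therefore show that, almost surely,
$$\sqrt L(\hat\tau-t_0)\to v(|X_{t_0}|),\qquad\liminf\sqrt L(\tau^*-t_0)\ge v(X_{t_0}).$$
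They also show that $\sqrt L(\hat\tau-\tau^*)\le C(1+\sup_t|X_t|)$ on $\Omega_L$. Dominated convergence gives the upper bound.

\emph{Lower bound.} It suffices to consider $\Fy$-stopping times $\tau=\tau_L$ that take finitely many values and have loss at most $r$. Since $\rho=0$, we have $\ell_t\ge0$. As $x_0\ge0$, Proposition \ref{prop:filter} gives $\PP(X_\tau\ge0\mid\Fy_\tau)\ge1/2$. Let
$$F=\{\tau<T,\ Y_\tau<0,\ \Call(T-\tau,|X_\tau|,Y_\tau)\ge rL\}\in\Fy_\tau .$$
By \eqref{eq:loss} and \eqref{eq:sandwich}, the loss of $\tau$ is at least $\half\e^{-rT}r(L-T)\PP(F)$. Hence $\PP(F)\to0$. By \eqref{eq:ratio},
$$\sqrt L(\tau-t_0)\ge v(|X_{t_0}|)-o_{\PP}(1).$$

Now fix $\eps>0$ and let $v(X_{t_0})+\eps\le w\le v(|X_{t_0}|)$. For large $L$, Lemma \ref{lem:tail} and \eqref{eq:sandwich} give $u\le r\e^{-c\eps\sqrt L}$ at all points within distance $3/L$ of $(t,Z_t)$. Suppose that a point within distance $1/L$ of $(t,Z_t)$ belonged to $\cC$. Lemma \ref{lem:nondeg}, with radius $1/L$ and duration $1/L^2$, would give $u\ge cr/L^2$ somewhere in the larger neighborhood. This is impossible, so $(t,Z_t)\in\inte\cS$. It follows that
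$$\frac{\sqrt L}r\,D_\tau\ge v(|X_{t_0}|)-v(X_{t_0})-\eps-o_{\PP}(1).$$
Apply \eqref{eq:loss} and Fatou's lemma, and let $\eps\to0$.
\end{proof}

The proof also describes an asymptotically optimal rule in this regime. The holder who sees only prices acts as though $X$ were positive. When $X$ is in fact negative she exercises late, and she forgoes interest on the strike during the delay.

\section{Conclusion}\label{sec:conclusion}

Exact knowledge of the spot variance does not always allow an American put to be exercised optimally. Under Assumptions \ref{as:1} and \ref{as:2}, the holder must also know the drift of the variance. Prices can hide this drift along a direction that no quadratic covariation detects, as in the example with two time scales. They can also hide it behind a mirror, as in the Stein--Stein model. In such models the filtering step of \cite{Ludkovski} remains necessary at every sampling frequency. For \eqref{eq:SS} under continuous observation, Proposition \ref{prop:filter} carries out that step in closed form.

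With several factors, one case remains open: the drift of $\nu$ is observable, but the drift of some other element of $\cA$, such as the volatility of volatility, is not. The two clocks in \eqref{eq:clock} then need not be ordered, and our comparison does not apply.

\end{document}
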